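\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\xF}{\mathcal{F}}
\newcommand{\xFb}{\mathcal{F}_{\m{b}}}
\newcommand{\xFs}{\mathcal{F}_{\m{s}}}
\newcommand{\xR}{\mathcal{R}}
\newcommand{\xT}{\mathcal{T}}
\newcommand{\xA}{\mathcal{A}}
\newcommand{\C}[1]{\ensuremath{\langle #1 \rangle}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\subt}{\rhd}
\newcommand{\bsubt}{\rhd_{\m{b}}}
\newcommand{\asubt}{\rhd_{\m{a}}}
\newcommand{\bsubteq}{\unrhd_{\m{b}}}
\newcommand{\asubteq}{\unrhd_{\m{a}}}
\newcommand{\sst}{\sqsupset_{\m{st}}}
\newcommand{\ar}{\m{ar}}
\newcommand{\acc}{\m{Acc}}
\newcommand{\lab}{\m{lab}}
\newcommand{\rk}{\m{rk}}
\newcommand{\pred}{\m{pred}}

\begin{document}

\title{Monotone Interpretations for the Computability Path Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
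\institute{}
\maketitle

\begin{abstract}
We turn termination proofs by the $\beta\eta$-normal computability path
order NCPO into semantic proofs in the style of van de Pol. Every finite
higher-order rewrite system which is oriented by NCPO has a strictly
monotone interpretation in the full hierarchy of monotone functionals,
provided the small symbols are first-order. This proviso cannot be
dropped. Basic base types are interpreted by the natural numbers. All
other base types, including inductive types which are positive but not
strictly positive, receive carriers with separate weak and strict partial
orders. For each such type, some system over an extended signature rules
out a totally ordered carrier. The construction can also start from an
interpretation of the lowest symbols over the natural numbers which
satisfies a growth condition, so the two methods can be combined in one
termination proof.
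\end{abstract}

\section{Introduction}

This paper is about higher-order rewrite systems (HRSs) in the style of
Nipkow \cite{MN98}, in which simply-typed lambda terms in normal form are
rewritten and left-hand sides are matched modulo $\beta\eta$. There are
two direct ways of proving that such a system terminates. A syntactic
proof compares the two sides of each rule in a path order. A semantic
proof maps the function symbols to monotone functionals over well-founded
sets and checks an inequality for each rule. We ask whether a proof of
the first kind can be turned into a proof of the second kind.

For first-order rewriting the answer is known. Every terminating system
has a well-founded monotone algebra, namely its term algebra \cite{Z94}.
For finite systems oriented by the multiset or the lexicographic path
order, Hofbauer \cite{H92} and Weiermann \cite{W95} showed that the
natural numbers suffice as carrier. In higher-order rewriting the two
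methods have developed separately. The semantic method is due to van de
Pol \cite{vdP96} and builds on work of Gandy \cite{G80}. It has been
applied to particular calculi such as G\"odel's T \cite{vdPS95} and has
been automated for polynomials \cite{FK12}. Since its variables range
over \emph{all} monotone functionals, the term algebra is of no help, and
the method is incomplete; see \cite{Ha05}, where completeness for
second-order systems is obtained with a different class of models. The
syntactic method led from HORPO \cite{JR07} to the computability path
order CPO \cite{BJR15}, both of which are justified by computability
predicates. Following Jouannaud and Rubio \cite{JR15}, Niederhauser and
Middeldorp \cite{NM25} adapted CPO to matching modulo $\beta\eta$ and
called the result NCPO. They considered van de Pol's approach, found it
unclear how to carry it over to path orders, and reduced the correctness
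of NCPO to that of CPO instead.

Our aim is to supply the missing connection. We prove that every finite
HRS which is oriented by NCPO has a monotone interpretation, as long as
the small symbols of the order are first-order. The type order and the
accessible arguments are arbitrary. The base types which CPO calls
\emph{basic} are interpreted by $\NN$, which gives a higher-order
counterpart of the interpretations of Hofbauer and Weiermann. For the
other base types we use carriers with a weak and a strict order, as in
\cite{FK12}. The following example shows what stands in the way.

\begin{example}
\label{exa:obstacles}
Let $\m{w}$ have type $(b \to b) \to a$. NCPO orients the rule
$\m{app}(\m{w}(F),x) \to F\,x$ by declaring the argument of $\m{w}$
accessible. We will see that no interpretation of this rule has a totally
ordered carrier for $a$. Here one can store $F$ in the value of
$\m{w}(F)$. Now let $\m{c}$ have type $((a \to b) \to b) \to a$. NCPO
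orients $\m{run}(\m{c}(F),k) \to F\,k$ in the same way. Storing $F$ now
calls for a set $A$ which contains $(A \to B) \to B$. For full function
spaces, Cantor's theorem forbids this.
\end{example}

The way out is that an upper bound of $F$ is as good as $F$ itself. We
construct carriers over which every monotone functional, at every type,
is bounded by a continuous one, and the bound depends monotonically on
the functional. Continuous functionals can be stored. The construction
combines three known ideas: majorization \cite{Ho73}, total elements of
recursively defined domains \cite{B93,KN97}, and the local boundedness of
monotone maps on $\NN^\NN$, which is familiar from functional analysis
\cite{CO87}. Over these carriers we then read an NCPO derivation as a
recursive program which computes an upper bound of the right-hand side
from the arguments of the left-hand side.

The proof does not use the well-foundedness of CPO. It also works on top
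of a given interpretation over $\NN$ of the lowest symbols, provided each
of them dominates the norms of its arguments. Path orders have been
combined with polynomial interpretations in \cite{BBRR13}; in our case
the given functionals need not be polynomials and may have any order.

Section~\ref{sec:prelim} recalls NCPO and monotone interpretations. The
carriers are built in Section~\ref{sec:ingredients}. The interpretation
is defined in Section~\ref{sec:interpretation} and verified in
Section~\ref{sec:proof}. Section~\ref{sec:limits} contains the
combination result and the counterexamples, and
Section~\ref{sec:conclusion} lists open questions. The proofs of the
lemmas are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

Types $T, U, V, W$ are built with $\to$ from finitely many base types
$a, b, \dots$. We fix a finite signature $\xF$. Each $f \in \xF$ has a
type $T_1 \to \dots \to T_n \to a$ and an arity $\ar(f) \leq n$. Terms
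are the well-typed expressions $x$, $f(t_1,\dots,t_{\ar(f)})$,
$\lambda x.t$ and $st$, modulo renaming of bound variables. The type of
$s$ is $\tau(s)$ and its $\beta\eta$-normal form is $s{\downarrow}$. For
$k \geq \ar(f)$ we abbreviate
$f(t_1,\dots,t_{\ar(f)})\,t_{\ar(f)+1} \cdots t_k$ to $f\,t_1 \cdots t_k$
and say that this term is \emph{headed} by $f$. The symbol $f$ is
\emph{first-order} if $\ar(f) = n$ and all $T_i$ are base types.

An HRS $\xR$ is a set of rules $\ell \to r$ between $\beta\eta$-normal
terms of the same type, where $\ell$ is not headed by a variable and
contains the free variables of $r$. For $\beta$-normal $s$ and $t$ we
write $s \to_\xR t$ if $s = C[u]$, $u =_{\beta\eta} \ell\sigma$ and
$t =_{\beta\eta} C[r\sigma]$ for a rule $\ell \to r$, a context $C$ and a
substitution $\sigma$. This relation contains rewriting on
$\beta\eta$-normal forms \cite{NM25} as well as rewriting on long normal
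forms \cite{MN98}.

Next we recall the parameters of NCPO from \cite{BJR15,NM25}. The first
is an \emph{admissible} strict order $\succ_\xT$ on types. This means
that
\begin{itemize}
\item $U \to V \succ_\xT V$,
\item the least transitive relation $\gtrdot$ which contains $\succ_\xT$
and satisfies $U \to V \gtrdot U$ is well-founded,
\item $U \to V \succ_\xT W$ implies $V \succeq_\xT W$, or $W = U \to V'$
with $V \succ_\xT V'$.
\end{itemize}
We call $T$ \emph{positive for $a$} if $a \gtrdot b$ for all base types
$b \neq a$ in $T$ and every occurrence of $a$ in $T$ lies in the left
operand of an even number of arrows. If $a \succ_\xT T$ then
$a \gtrdot b$ for all $b$ in $T$, so $T$ is positive for $a$.

Each symbol $f$ of type $T_1 \to \dots \to T_n \to a$ has a set
$\acc(f)$ of \emph{accessible} argument positions $i$, for which $T_i$
must be positive for $a$. We then call $T_i$ an \emph{accessible type}
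of $a$. A base type $a$ is \emph{basic} if every $T \prec_\xT a$ and
every accessible type $T \neq a$ of $a$ is a basic base type.

The \emph{precedence} is a preorder on $\xF$ with strict part $\succ_\xF$
and equivalence $\simeq_\xF$. Each equivalence class has a status
$\m{lex}$ or $\m{mul}$. For a relation $R$, we have
$\bar{t} \mathrel{R_{\m{lex}}} \bar{u}$ if $t_i \mathrel{R} u_i$ for some
$i$ and $t_j = u_j$ for all $j < i$. We have
$\bar{t} \mathrel{R_{\m{mul}}} \bar{u}$ if, up to order, $\bar{u}$ arises
from $\bar{t}$ by replacing one or more entries by finitely many
$R$-smaller ones each. Finally, $\xF$ is divided into \emph{big} symbols
$\xFb$ and \emph{small} symbols $\xFs$, where $\xFs$ is downward closed
in the precedence. We assume that all big symbols are above all small
ones, since adding these pairs only enlarges the order.

A normal term is \emph{nonversatile} if it is not a variable and its
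outermost constructor commutes with $s \mapsto s\sigma{\downarrow}$ for
all $\sigma$. We only need that such a term is an abstraction or is
headed by a function symbol. Indeed, a head variable could be replaced by
an abstraction. NCPO uses three subterm relations:
\begin{itemize}
\item $s \bsubt t$ if $t$ is a proper subterm of $s$ of basic base type,
all terms strictly above $t$ in $s$ are nonversatile, and no free
variable of $t$ is bound in $s$,
\item $s \asubt t$ if $s = f\,s_1 \cdots s_n$ has base type and
$s_i \asubteq t$ for some $i \in \acc(f)$,
\item $s \subt^X w\,z_1 \cdots z_p$ if $s \asubt w$, both sides have the
same base type $a$, and the $z_i$ are variables in $X$ whose types do not
contain $a$.
\end{itemize}

\begin{definition}[\cite{NM25}]
For finite sets $X$ of variables, the relations $>^X$ on
$\beta\eta$-normal terms are given by Fig.~\ref{fig:ncpo}, where $s$ is
nonversatile, bound variables are fresh, and $>$ stands for
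$>^\varnothing$. We write $s >_\tau t$, and call the comparison
\emph{typed}, if $s > t$ and $\tau(s) \succeq_\xT \tau(t)$. The relation
$>_\tau$ is \textup{NCPO}. It \emph{orients} $\xR$ if $\ell >_\tau^+ r$
for all rules $\ell \to r$ of $\xR$.
\end{definition}

\begin{figure}[t]
\centering
\begin{tabular}{r@{~~}l}
\multicolumn{2}{l}{for $s = f(\bar{t})$ with $f \in \xFb$:} \\
\C{\xFb{\subt}} & $s >^X v$ if
 $t_i \bsubteq \cdot \asubteq \cdot \geq_\tau v$ for some $i$ \\
\C{\xFb{=}} & $s >^X g(\bar{u})$ if $f \simeq_\xF g$, $s >^X u_j$ for all
 $j$, and \\
 & \quad $\bar{t} \mathrel{({>_\tau} \cup
 {\subt^X \cdot \geq_\tau})_{\m{stat}(f)}} \bar{u}$ \\
\C{\xFb{\succ}} & $s >^X g(\bar{u})$ if $f \succ_\xF g$ and $s >^X u_j$
 for all $j$ \\
\C{\xFb@} & $s >^X uv$ if $s >^X u$ and $s >^X v$ \\
\C{\xFb\lambda} & $s >^X \lambda z.v$ if $s >^{X \cup \{z\}} v$ \\
\C{\xFb\mathcal{V}} & $s >^X y$ if $y \in X$ \\[1ex]
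\multicolumn{2}{l}{for $s = f(\bar{t})$ with $f \in \xFs$:} \\
\C{\xFs{\subt}} & $s > v$ if $t_i \geq_\tau v$ for some $i$ \\
\C{\xFs{=}} & $s > g(\bar{u})$ if $f \simeq_\xF g$, $s >_\tau u_j$ for
 all $j$, and $\bar{t} \mathrel{(>_\tau)_{\m{stat}(f)}} \bar{u}$ \\
\C{\xFs{\succ}} & $s > g(\bar{u})$ if $f \succ_\xF g$ and $s >_\tau u_j$
 for all $j$ \\
\C{\xFs@} & $s > uv$ if $s >_\tau u$ and $s >_\tau v$ \\[1ex]
\multicolumn{2}{l}{for $s = tu$:} \\
\C{@{\subt}} & $s > v$ if $t \geq v$ or $u \geq_\tau v$ \\
\C{@{=}} & $s > t'u'$ if $t = t'$ and $u > u'$, or \\
 & \quad each $v \in \{t',u'\}$ satisfies $t >_\tau v$, $u \geq_\tau v$
 or $s >_\tau v$ \\
\C{@\lambda} & $s > \lambda z.v$ if $s > v$ \\
\C{@\xFs} & $s > g(\bar{u})$ if $g \in \xFs$ and $s >_\tau u_j$ for all
 $j$ \\[1ex]
\multicolumn{2}{l}{for $s = \lambda z.t$:} \\
\C{\lambda{\subt}} & $s > v$ if $t \geq_\tau v$ \\
\C{\lambda{\subt}\eta} & $s > v$ if $t \geq_\tau vz$ \\
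\C{\lambda{=}} & $s > \lambda z.v$ if $t > v$ \\
\C{\lambda{\neq}} & $s > \lambda y.v$ if $s > v$ and
 $\tau(y) \neq \tau(z)$ \\
\C{\lambda\xFs} & $s > g(\bar{u})$ if $g \in \xFs$ and $s >_\tau u_j$ for
 all $j$
\end{tabular}
\caption{The order NCPO.}
\label{fig:ncpo}
\end{figure}

In \cite{NM25} the last three groups of rules also pass on $X$ and have a
case for $y \in X$. This makes no difference for $>_\tau$, because $X$
grows only in the first group, where it is reset whenever the left-hand
side changes.

\begin{lemma}
\label{lem:typed}
In a derivation of a typed comparison, every comparison whose left-hand
side is not of the form $f(\bar{t})$ with $f \in \xFb$ is typed.
\end{lemma}

We turn to the semantic method \cite{vdP96}. A \emph{carrier} is a
nonempty set with a partial order $\sqsupseteq$ and a well-founded
relation ${\sqsupset} \subseteq {\sqsupseteq}$ such that
${\sqsupseteq \cdot \sqsupset \cdot \sqsupseteq} \subseteq {\sqsupset}$.
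As in \cite{FK12}, we do not require $\sqsupseteq$ to be the reflexive
closure of $\sqsupset$. The carrier $\NN$ always has its usual orders.

\begin{definition}
Given carriers $M_a$, let $M_{U \to V}$ be the set of all
$\sqsupseteq$-monotone functions from $M_U$ to $M_V$. Both $\sqsupseteq$
and $\sqsupset$ are extended pointwise. For $x, y \in M_T$ with
$T = T_1 \to \dots \to T_n \to a$ we define, by induction on $T$:
\begin{itemize}
\item $x \sst y$ if $x \sqsupseteq y$ and
$x(\bar{z}) \sqsupset y(\bar{z})$ for all strict $z_1, \dots, z_n$,
\item $x$ is \emph{strict} if $z_i \sst z_i'$ implies
$x(\dots,z_i,\dots) \sqsupset x(\dots,z_i',\dots)$ for every $i$ and all
values of the other arguments.
\end{itemize}
An \emph{interpretation} $\xA$ consists of carriers for which every $M_T$
has a strict element, and of a strict $f_\xA$ of the appropriate type for
each $f \in \xF$. The value $\sem{t}$ of a term under a valuation of its
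variables is defined as usual, with abstraction and application as
themselves. We call $\xR$ \emph{compatible} with $\xA$ if
$\sem{\ell} \sqsupset \sem{r}$ for all rules $\ell \to r$ and all
valuations.
\end{definition}

Values are invariant under $\beta\eta$ and monotone in the valuation. We
include the short proof of van de Pol's theorem for our setting.

\begin{theorem}[\cite{vdP96}]
\label{thm:vdp}
If $\xR$ is compatible with an interpretation then $\to_\xR$ is
well-founded.
\end{theorem}

\begin{proof}
Suppose $\sem{u} \sqsupset \sem{v}$ for all valuations and $C[u]$ is
$\beta$-normal. Then $\sem{C[u]} \sqsupseteq \sem{C[v]}$ for all
valuations. We claim that $\sem{C[u]} \sst \sem{C[v]}$ whenever all
variables have strict values. For $C = \square\,\bar{t}$ this follows
from the assumption, and for $C = \lambda x.C'$ from the induction
hypothesis. Otherwise $C = h\,\bar{s}\,C'\,\bar{t}$ for a variable or
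function symbol $h$, and we use the induction hypothesis and the
strictness of $\sem{h}$. If we fix strict values for all variables and
for the missing arguments, a rewrite sequence therefore yields a
$\sqsupset$-descending sequence in a carrier. \qed
\end{proof}

\section{Ingredients of the Interpretation}
\label{sec:ingredients}

Let $\Theta$ be a finite set of types which is closed under
subexpressions and contains the types of all function symbols. We put
$P(a) = \varnothing$ if $a$ is basic. Otherwise $P(a)$ consists of the
types in $\Theta$ which are positive for $a$. A value of type $a$ will
store one bound for each type in $P(a)$.

We use standard domain theory with the order reversed, since knowing more
about a value means having a smaller upper bound for it. A \emph{domain}
is a complete lattice $(D,\sqsubseteq)$ whose dual is algebraic with
countably many compact elements. We call these elements \emph{bounds}.
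Thus every element is the meet of the countable filtered set of bounds
above it, and if the meet of a filtered set lies below a bound then so
does one of its members. A monotone map $p$ is \emph{continuous} if for
every $u$ and every bound $c \sqsupseteq p(u)$ there is a bound
$d \sqsupseteq u$ with $c \sqsupseteq p(d)$. Least elements are denoted
by $0$.

Domains are closed under finite products, under the space $[D \to D']$ of
continuous maps with the pointwise order, and under the operation
$\{0\} \oplus D$ which adds a new least element. By the inverse limit
construction, every finite system of equations built from constant
domains and these operations has a solution up to order isomorphism
\cite{SP82,AJ94}. We fix a solution of
\[
D_a \cong \{0\} \oplus \Bigl( \{1,2,\dots,\infty\} \times
\prod_{T \in P(a)} D_T \Bigr)
\qquad\text{where}\quad D_{U \to V} = [D_U \to D_V]
\]
and identify both sides. An element $x \neq 0$ of $D_a$ consists of a
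\emph{label} $\lab(x)$ and \emph{components} $x_T$. The label and the
components of $0$ are defined to be $0$. Note that $0 \in D_a$ is a
bound.

A sequence $(y_n)$ \emph{settles below} $y$ if every bound above $y$ is
above all but finitely many $y_n$. In this situation we write $y^*$ for
$y \sqcup \bigsqcup_n y_n$. Infinite joins of continuous maps are not
computed pointwise in general, but these joins are.

\begin{lemma}
\label{lem:pointwise}
If $(y_n)$ settles below $y$ in $[D \to D']$ and $u \in D$ then
$(y_n(u))$ settles below $y(u)$ and
$y^*(u) = y(u) \sqcup \bigsqcup_n y_n(u)$. In particular, binary joins
are pointwise.
\end{lemma}

Next we discard the elements which involve $\infty$ or infinite nesting.

\begin{definition}
The sets $E_a \subseteq D_a$ are defined by induction along $\gtrdot$.
For $S \subseteq D_a$ let $a[S] = S$, $b[S] = E_b$ if $a \gtrdot b$, and
$(U \to V)[S] = \{ x \in D_{U \to V} \mid x(U[S]) \subseteq V[S] \}$. For
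ordinals $\gamma$ let
$E_a^{<\gamma} = \bigcup_{\delta < \gamma} E_a^\delta$ and
\[
E_a^\gamma = \{0\} \cup \{ x \in D_a \mid \lab(x) < \infty \text{ and }
x_T \in T[E_a^{<\gamma}] \text{ for all } T \in P(a) \}
\]
The set $E_a$ is the union of all $E_a^\gamma$, and the \emph{rank}
$\rk(x)$ of $x \in E_a$ is the least $\gamma$ with $x \in E_a^\gamma$.
Finally, $E_{U \to V} = \{ x \in D_{U \to V} \mid x(E_U) \subseteq E_V \}$.
The elements of the sets $E_T$ are called \emph{total}.
\end{definition}

\begin{lemma}
\label{lem:total}
The total elements have the following properties:
\begin{enumerate}[(i)]
\item $E_T$ contains $0$ and is closed downwards and under binary joins.
The rank is monotone on $E_a$.
\item An element of $D_a$ is total if and only if its label is finite and
its components are total.
\item If $0 \neq x \in E_a$, $T = U_1 \to \dots \to U_p \to a \in P(a)$
and $u_1,\dots,u_p$ are total then $\rk(x_T(\bar{u})) < \rk(x)$.
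\item If $y$ and all $y_n$ are total and $(y_n)$ settles below $y$ then
$y^*$ is total.
\end{enumerate}
\end{lemma}

Property (iv) leads to the central lemma of this section. No continuity
is assumed of $\psi$.

\begin{lemma}
\label{lem:hull}
To every monotone map $\psi\colon E_U \to E_V$ one can assign an element
$\hat{\psi} \in E_{U \to V}$ such that $\hat{\psi}(y) \sqsupseteq \psi(y)$
for all $y \in E_U$ and the assignment $\psi \mapsto \hat{\psi}$ is
monotone.
\end{lemma}

\begin{definition}
The carrier $M_a$ is $E_a$ with the order of $D_a$, where
$x \sqsupset y$ if $x \sqsupseteq y$ and $\lab(x) > \lab(y)$.
\end{definition}

For basic $a$ this is $\NN$. At function types, $M_T$ consists of all
monotone functions and differs from $E_T$. We need a few monotone
operations. For $x \in M_a$ and $k \in \NN$, the element $x + k$ has label
$\lab(x) + k$ and the components of $x$. If $\lab(x) \geq 2$ then
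$\pred(x)$ has label $\lab(x) - 1$ and the components of $x$; otherwise
$\pred(x) = 0$. At function types $\pred$ acts pointwise. Following Gandy
\cite{G80}, we define for $T = T_1 \to \dots \to T_n \to a$ an element
$L_T \in M_T$ and the \emph{norm} of $x \in M_T$ by
\[
L_T(\bar{z}) = 0 + (|z_1| + \dots + |z_n|) \qquad\qquad
|x| = \lab(x(L_{T_1},\dots,L_{T_n}))
\]
By simultaneous induction on $T$, the element $L_T$ is strict and
$x \sst y$ implies $|x| > |y|$. The \emph{weight} of $x \in M_T$ is the
triple $(T,\rk(x),|x|)$, where $\rk(x) = 0$ if $T$ is a function type.
Weights are compared lexicographically, with $\succ_\xT$ in the first
component. This order is well-founded. If $|x| > 0$ then $\pred(x)$ has a
smaller weight than $x$, because $|\pred(x)| = |x| - 1$ and the rank is
monotone. Moreover,
\begin{equation}
\label{eq:pred}
x \sqsupset y \quad\text{implies}\quad |x| > 0 \text{ and }
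\pred(x) \sqsupseteq y
\end{equation}
We can now remove the obstacle of Example~\ref{exa:obstacles}.

\begin{theorem}
\label{thm:store}
Let $T \in \Theta$ be an accessible type of $a$ or satisfy
$a \succ_\xT T$. There are monotone maps $\m{in}\colon M_T \to M_a$ and
$\m{out}\colon M_a \to M_T$ with $\m{out}(\m{in}(u)) \sqsupseteq u$ for
all $u \in M_T$. If $T = U_1 \to \dots \to U_p \to a$ then, for all
$\bar{u}$, the element $\m{out}(x)(\bar{u})$ is $0$ if $x = 0$ and has a
smaller weight than $x$ otherwise.
\end{theorem}

\begin{proof}
If $a$ is basic then $M_T = M_a = \NN$ and we take $\m{in}(u) = u + 1$
and $\m{out} = \pred$. Otherwise $T \in P(a)$. For all types $W$ we
define monotone maps $\m{enc}_W\colon M_W \to E_W$ and
$\m{dec}_W\colon E_W \to M_W$. At base types both are the identity, and
\[
\m{dec}_{U \to V}(x) = \m{dec}_V \circ x \circ \m{enc}_U \qquad
\m{enc}_{U \to V}(\varphi) = \hat{\psi} \text{ for }
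\psi = \m{enc}_V \circ \varphi \circ \m{dec}_U
\]
We have $\m{dec}(\m{enc}(\varphi)) \sqsupseteq \varphi$ by induction on
the type, since Lemma~\ref{lem:hull} gives
\[
\m{dec}(\m{enc}(\varphi))(u) \sqsupseteq
\m{dec}(\m{enc}(\varphi(\m{dec}(\m{enc}(u))))) \sqsupseteq \varphi(u)
\]
Let $\m{in}(u)$ have label $1$, component $\m{enc}_T(u)$ at $T$, and $0$
as its other components. Let $\m{out}(x) = \m{dec}_T(x_T)$. Both maps are
well-defined by Lemma~\ref{lem:total}(i,ii). In the situation of the last
claim we have
$\m{out}(x)(\bar{u}) = x_T(\m{enc}(u_1),\dots,\m{enc}(u_p))$, so
Lemma~\ref{lem:total}(iii) applies. \qed
\end{proof}

\begin{lemma}
\label{lem:updown}
For all $T \succeq_\xT W$ in $\Theta$ there are monotone maps
$\m{up}\colon M_W \to M_T$ and $\m{down}\colon M_T \to M_W$ with
$\m{down}(\m{up}(u)) \sqsupseteq u$. For $T = W$ both are the identity.
\end{lemma}

\section{From Derivations to Interpretations}
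\label{sec:interpretation}

In this section and the next, all small symbols are first-order and $\xR$
is a finite HRS which is oriented by NCPO. For each rule we fix a chain
$\ell >_\tau \dots >_\tau r$ and a derivation of each of its steps. A
\emph{comparison} is from now on a node of one of these finitely many
derivations. We choose $\Theta$ so that it contains the types of all
terms in them.

A \emph{program} is a simply-typed lambda term built from variables, the
\emph{primitives} $0$, $|{\cdot}|$, $\pred$, $\m{out}$ and $\m{down}$,
and \emph{calls} $[I]\,g(p_1,\dots,p_m)$. Here $g \in \xF$, the $p_j$ are
programs, and the \emph{guard} $I$ is a set of indices of distinguished
variables $x_1, x_2, \dots$. The guard \emph{holds} if $|x_i| > 0$ for
all $i \in I$. In that case the value of the call is $g_\xA$ applied to
the values of the $p_j$, which may be a function of further arguments.
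Otherwise the value is $0$ and the $p_j$ are not evaluated. Empty guards
are omitted.

By recursion on derivations we assign
\begin{itemize}
\item to each typed comparison $s >_\tau v$ a \emph{coercion}, which is a
closed program of type $\tau(s) \to \tau(v)$,
\item to each comparison $f\,t_1 \cdots t_k >^X v$ a \emph{majorant},
which is a program of type $\tau(v)$ with free variables among
$x_1,\dots,x_k$ and $X$.
\end{itemize}
A coercion is meant to bound $\sem{v}$ in terms of $\sem{s}$, and a
majorant to bound $\sem{v}$ in terms of $x_i = \sem{t_i}$. Below, $c$,
$c_j$ and $e_j$ denote the coercions and majorants of the premises. A
premise $u \geq_\tau v$ which holds by equality has the identity as
coercion. For $u \asubteq w$ we write $o$ for the composition of the maps
$\m{out}$ along the accessible arguments which lead from $u$ to $w$.

\begin{definition}
The coercion of $s >_\tau v$ is the identity if $\tau(s) = \tau(v)$.
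Otherwise it is $\m{down}$ if $s$ is headed by a function symbol. In the
remaining case $s$ is an abstraction and the coercion depends on the last
rule:
\begin{align*}
\C{\lambda{\subt}} &\colon \lambda w.\,c\,(w\,0) &
\C{\lambda{\subt}\eta}, \C{\lambda{=}} &\colon \lambda wz.\,c\,(w\,z) \\
\C{\lambda{\neq}} &\colon \lambda wy.\,c\,w &
\C{\lambda\xFs} &\colon \lambda w.\,g(c_1\,w,\dots,c_m\,w)
\end{align*}
The majorant of a comparison with left-hand side $s = f\,t_1 \cdots t_k$
is defined as follows, where $\xF$ stands for $\xFb$ and $\xFs$.
\begin{itemize}
\item \C{\xF{\subt}}: $c\,(o\,|x_i|)$ if a proper $\bsubt$-step is used,
and $c\,(o\,x_i)$ otherwise. For small $f$, $o$ is the identity.
\item \C{\xF{\succ}} and \C{@\xFs}: $g(e_1,\dots,e_m)$.
\item \C{\xF@}: $e_1\,e_2$. \quad \C{\xFb\lambda} and \C{@\lambda}:
$\lambda z.e_1$. \quad \C{\xFb\mathcal{V}}: $y$.
\item \C{@{\subt}}: the majorant of $t > v$, or $c\,x_k$ if the premise
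is $u \geq_\tau v$.
\item \C{@{=}}: in the first alternative
$[\{k\}]\,f(x_1,\dots,x_{k-1},\pred\,x_k)$. In the second alternative
$p_1\,p_2$, where $p_j$ is the majorant of the $j$-th premise if this is
$t >_\tau v$ or $s >_\tau v$, and $c_j\,x_k$ if it is $u \geq_\tau v$.
\item \C{\xF{=}}: $[I]\,g(p_1,\dots,p_m)$. The status comparison pairs
arguments $u_j$ with arguments $t_i$, either as equal or as decreasing.
For $\m{mul}$ all $u_j$ are paired, and for $\m{lex}$ those up to the
decreasing position. We put
\[
p_j = \begin{cases}
x_i & \text{if $u_j$ is paired with $t_i$ as equal} \\
\pred\,x_i & \text{if it is paired by $t_i >_\tau u_j$ and
 $\tau(t_i) = \tau(u_j)$} \\
o\,x_i\,\bar{z} & \text{if it is paired by
 $t_i \subt^X w\bar{z} \geq_\tau u_j$ and $\tau(t_i) = \tau(u_j)$} \\
e_j & \text{otherwise}
\end{cases}
\]
and let $I$ consist of the indices $i$ used in the second and third case.
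\end{itemize}
\end{definition}

In \C{@{\subt}} the premise $t \geq v$ cannot hold by equality, because
$\tau(t) \succ_\xT \tau(s) \succeq_\xT \tau(v)$ by Lemma~\ref{lem:typed}.
The same lemma shows that all coercions referred to are defined.

\begin{example}
Consider the rule
$\m{rec}(\m{s}(n),u,F) \to F\,n\,\m{rec}(n,u,F)$ over a basic type. If
$n$ is obtained as a basic subterm and the recursive call is handled by
\C{\xFb{=}} with $\m{s}(n) >_\tau n$, the majorant is
\[
x_3~|x_1|~\bigl([\{1\}]\,\m{rec}(\pred\,x_1,x_2,x_3)\bigr)
\]
The rule $\lnot(\forall(R)) \to \exists(\lambda z.\lnot(R\,z))$ is
oriented in \cite{NM25} by \C{\xFb{\succ}}, \C{\xFb\lambda} and
\C{\xFb{=}} with $\forall(R) \subt^{\{z\}} R\,z$. Its majorant is
$\exists(\lambda z.\,[\{1\}]\,\lnot(\m{out}\,x_1\,z))$. In both cases the
pattern of the left-hand side has disappeared.
\end{example}

For $f$ of type $T_1 \to \dots \to T_n \to a$ we now put
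\begin{equation}
\label{eq:def}
f_\xA(\bar{x}) = \Bigl(\,\bigsqcup_{i \in \acc(f)} \m{in}(x_i) \sqcup
\bigsqcup_{e} \m{up}(e)(x_{k+1},\dots,x_n) \Bigr) + 1 +
\sum_{i=1}^n |x_i|
\end{equation}
The second join ranges over the majorants $e$ of all typed comparisons
$f\,t_1 \cdots t_k >_\tau v$, and $\m{up}$ belongs to the types of the
two sides of that comparison. Both joins are finite.

\begin{lemma}
\label{lem:defined}
The equations \eqref{eq:def} define strict functionals $f_\xA$ by
well-founded recursion. Hence $\xA$ is an interpretation.
\end{lemma}

\section{Correctness Proof}
\label{sec:proof}

We first show that the subterms which NCPO may select without a type
check can be bounded in terms of the value of the whole term.

\begin{lemma}
\label{lem:subterm}
Under every valuation, $s \bsubt t$ implies $|\sem{s}| \geq \sem{t}$, and
$s \asubt t$ implies $|\sem{s}| > 0$ and $o(\sem{s}) \sqsupseteq \sem{t}$.
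\end{lemma}

The next lemma states that majorants and coercions serve their purpose.

\begin{lemma}
\label{lem:main}
For every comparison $s >^X v$ and every valuation:
\begin{enumerate}[(i)]
\item If $s = f\,t_1 \cdots t_k$ then $\sem{v}$ is bounded by the value of
the majorant at $x_i = \sem{t_i}$.
\item If the comparison is typed, with coercion $c$, then
$c(\sem{s}) \sqsupseteq \sem{v}$. If in addition $\tau(s) = \tau(v)$ then
$\sem{s} \sqsupset \sem{v}$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:main}
Let $\xR$ be a finite \textup{HRS} which is oriented by an instance of
\textup{NCPO} whose small symbols are first-order. Then $\xR$ is
compatible with an interpretation in which every basic base type has the
carrier $\NN$.
\end{theorem}

\begin{proof}
Take the interpretation $\xA$ of Lemma~\ref{lem:defined}. Along the chain
$\ell >_\tau \dots >_\tau r$ of a rule, types decrease weakly. Since
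$\tau(\ell) = \tau(r)$, they are all equal. Lemma~\ref{lem:main}(ii) and
the transitivity of $\sqsupset$ give $\sem{\ell} \sqsupset \sem{r}$ under
every valuation. \qed
\end{proof}

Together with Theorem~\ref{thm:vdp}, this proves termination of these
systems for both orientations of $\eta$, without any change to the order.
(A version of NCPO for long normal forms is the subject of
\cite{NM25b}.) The interpretation also provides totality on ground terms,
which is needed in saturation provers \cite{BBTVW21} and which NCPO
lacks.

\begin{corollary}
Let $\xR$ be as in Theorem~\ref{thm:main}. The closed $\beta\eta$-normal
terms of each basic base type can be well-ordered by a relation $\succ$
which contains all rewrite steps between them, in such a way that
$s \succ t$ implies $C[s] \succ C[t]$ whenever $C[s]$ is again closed,
$\beta\eta$-normal and of basic base type.
\end{corollary}

\begin{proof}
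Compare the values in $\NN$. If they agree, write the terms in prefix
notation with de Bruijn indices, and compare first the lengths and then
lexicographically with respect to a well-order on the alphabet. Contexts
preserve equality of values, and by the proof of Theorem~\ref{thm:vdp}
they preserve strict inequality. They preserve the second comparison
because the notation of a closed subterm does not depend on its position.
Rewrite steps decrease the value. \qed
\end{proof}

\section{Combination and Limits}
\label{sec:limits}

Equation \eqref{eq:def} uses very little about the symbols below $f$, so
their interpretation may be prescribed. Let $\xF_0 \subseteq \xF$ be a
set of symbols which are strictly below all others in the precedence,
have no accessible arguments, and have types built from basic base types.
Only the remaining symbols are divided into big and small ones. Let
$\xA_0$ be an interpretation of $\xF_0$ over $\NN$ which satisfies the
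growth condition
\begin{equation}
\label{eq:growth}
f_{\xA_0}(x_1,\dots,x_n) \geq |x_i| \qquad\text{for all $i$}
\end{equation}
For arguments of base type, \eqref{eq:growth} follows from strictness. We
obtain \emph{NCPO relative to $\xA_0$} by replacing all rules for
left-hand sides $s$ headed by a symbol of $\xF_0$ with the following one:
$s > v$ if $s = \ell\sigma{\downarrow}$ and $v = r\sigma{\downarrow}$,
where $\ell$ and $r$ are terms of the same type over $\xF_0$ and the
basic base types such that $\sem{\ell} \sqsupset \sem{r}$ holds in
$\xA_0$ under all valuations.

\begin{theorem}
\label{thm:relative}
Let $\xF_0$ and $\xA_0$ be as above and let the small symbols be
first-order. Every finite \textup{HRS} $\xR_1$ which is oriented by
\textup{NCPO} relative to $\xA_0$ is compatible with an extension of
$\xA_0$. Hence $\xR_0 \cup \xR_1$ terminates for every \textup{HRS}
$\xR_0$ which is compatible with $\xA_0$.
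\end{theorem}

\begin{proof}
Treat the functionals of $\xA_0$ as primitives and use \eqref{eq:def} for
the other symbols. A comparison obtained by the new rule has sides of the
same type, so its coercion is the identity, and it satisfies
Lemma~\ref{lem:main}(ii) by assumption. It needs no majorant, because the
majorant of a premise is only used if premise and conclusion have the
same head. In the proof of Lemma~\ref{lem:subterm}, nothing but
\eqref{eq:growth} is required of a symbol without accessible arguments.
The other proofs are unchanged, and Theorem~\ref{thm:vdp} gives the last
claim. \qed
\end{proof}

\begin{example}
Let $\xR_0$ be the following system for surjective disjoint unions, which
goes back to van de Pol \cite{vdP96}. Here $\m{inl}$ and $\m{inr}$ have
type $b \to a$ and $\m{case}$ has type
$a \to (b \to b) \to (b \to b) \to b$.
\begin{gather*}
\m{case}(\m{inl}(x),F,G) \to F\,x \qquad
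\m{case}(\m{inr}(x),F,G) \to G\,x \\
\m{case}(z,\lambda x.H\,\m{inl}(x),\lambda x.H\,\m{inr}(x)) \to H\,z
\end{gather*}
NCPO cannot extract $H$ from the left-hand side of the third rule.
However, $\xR_0$ is compatible with the interpretation $\xA_0$ in which
$\m{inl}$ and $\m{inr}$ are the identity and $\m{case}(z,F,G)$ is
$F(z) + G(z) + z + 1$. We add $\m{0}$ and $\m{s}$ on $b$ with their usual
meaning, and note that \eqref{eq:growth} holds. Let $\xR_1$ consist of
$\m{f}(\m{0},P,y) \to y$ and
\[
\m{f}(\m{s}(x),P,y) \to
\m{case}(P\,y,\lambda z.\m{f}(x,P,z),\lambda z.\m{f}(x,P,\m{f}(x,P,z)))
\]
If $\m{f}$ is big and has status $\m{lex}$ then NCPO relative to $\xA_0$
orients $\xR_1$, with $\m{s}(x) > x$ supplied by the new rule. Hence
$\xR_0 \cup \xR_1$ terminates.
\end{example}

Basic types were introduced in \cite{BJR15} for the sake of the
computability argument. They turn out to be exactly the base types for
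which Theorem~\ref{thm:main} can promise a totally ordered carrier.

\begin{theorem}
\label{thm:nontotal}
Let $a$ be a base type which is not basic in some instance of
\textup{NCPO}. After adding finitely many big symbols without accessible
arguments, this instance orients a finite \textup{HRS} $\xR$ such that
$\sqsupseteq$ is not total on $M_a$ in any interpretation with which
$\xR$ is compatible.
\end{theorem}

\begin{proof}
Put $T_0 = a$. As long as $T_i$ is a base type which is not basic, choose
a type $T_{i+1} \neq T_i$ which is not a basic base type and which is an
accessible type of $T_i$ or satisfies $T_i \succ_\xT T_{i+1}$. As
$\gtrdot$ is well-founded, we arrive at a function type $T_m = U \to V$.
If $T_{i+1}$ is accessible, let $C_i[y]$ be a function symbol applied to
distinct variables, with result type $T_i$ and with $y$ of type $T_{i+1}$
in an accessible position. Otherwise let $C_i[y] = \m{c}_i(y)$ for a new
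symbol $\m{c}_i$ of type $T_{i+1} \to T_i$. So $C_i[y] \asubt y$ or
$C_i[y] >_\tau y$. Add symbols
$\m{app}_0 \succ_\xF \dots \succ_\xF \m{app}_m$ of arity $2$ and types
$T_i \to U \to V$. The rules
\[
\m{app}_i(C_i[y],x) \to \m{app}_{i+1}(y,x) \quad (i < m) \qquad\qquad
\m{app}_m(y,x) \to y\,x
\]
are oriented by \C{\xFb{\succ}}, \C{\xFb{\subt}} and \C{\xFb@}.

Consider an interpretation with which these rules are compatible. Let $A$
be the value of $\m{app}_0$ and let $w\colon M_{U \to V} \to M_a$ be given
by $C_0[\cdots C_{m-1}[y] \cdots]$, with fixed values for the other
variables. Then $A(w(F),x) \sqsupset F(x)$ for all $F$ and $x$. Choose
strict elements $p \in M_{U \to V}$ and $q \in M_{V \to U}$. Let $K_x$ be
the constant function with value $p(x)$ and define $G \in M_{U \to V}$ by
$G(x) = A(w(K_x),x)$. We have $A(w(G),x) \sqsupset A(w(K_x),x)$, which
excludes $w(K_x) \sqsupseteq w(G)$. If $M_a$ is totally ordered, then
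$w(G) \sqsupseteq w(K_x)$ for all $x$. Fix $x_0 \in M_U$ and put
$t = A(w(G),x_0)$. For all $x$ we get
\[
t \sqsupseteq A(w(K_x),x_0) \sqsupset K_x(x_0) = p(x)
\]
In particular $t \sqsupset p(q(t))$. Since $p \circ q$ preserves
$\sqsupset$, its iterates form an infinite descending sequence, which is
impossible. \qed
\end{proof}

Finally, the assumption on small symbols cannot be dropped from
Theorem~\ref{thm:main}, whatever carriers are used.

\begin{example}
\label{exa:small}
Let $\m{g}$ be a small symbol of type $a \to a$ and arity $0$, and let
$\m{h}$ be a big symbol of type $(a \to a) \to a$ and arity $1$. NCPO
orients
\[
\m{g}\,x \to x \qquad\qquad \m{h}(\lambda x.x) \to \m{h}(\m{g})
\]
The first rule is handled by \C{@{\subt}}. For the second we use
\C{\xFb{=}} and \C{\xFb{\subt}} with $\lambda x.x >_\tau \m{g}$, which
holds by \C{\lambda\xFs}. In an interpretation, the first rule forces
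$\sem{\m{g}} \sqsupseteq \sem{\lambda x.x}$ and hence
$\sem{\m{h}(\m{g})} \sqsupseteq \sem{\m{h}(\lambda x.x)}$, which
contradicts the second. On long normal forms the system even has the
cycle
$\m{h}(\lambda x.x) \to \m{h}(\lambda x.\m{g}\,x) \to \m{h}(\lambda x.x)$.
This does not conflict with \cite{NM25}, where only $\beta\eta$-normal
forms are rewritten.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For finite systems and first-order small symbols, termination by NCPO is
a special case of termination by monotone interpretations. This includes
positive inductive types, for which an upper bound of a functional
argument can be stored in place of the argument. Basic base types can be
interpreted by $\NN$, and no other base type has a totally ordered
carrier in general. The construction also yields a version of NCPO which
works on top of a given interpretation.

Three questions remain. Small symbols which have a base result type but
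functional arguments are covered neither by Theorem~\ref{thm:main} nor by
Example~\ref{exa:small}. Infinite systems would need transfinite labels,
whereas Lemma~\ref{lem:hull} depends on countability. Lastly, we do not
know whether the carriers of the non-basic types can be chosen such that
$\sqsupseteq$ is the reflexive closure of $\sqsupset$.

\appendix

\section{Remaining Proofs}

\begin{proof}[of Lemma~\ref{lem:typed}]
We proceed from the root. A premise of a rule for big symbols is typed or
has the same left-hand side as the conclusion. It remains to see that the
other rules have typed premises if their conclusion is typed. There are
five premises for which this is not explicit. In \C{@{\subt}} we have
$\tau(t) \succ_\xT \tau(s) \succeq_\xT \tau(v)$. In the first alternative
of \C{@{=}} we have $\tau(u) = \tau(u')$. In \C{@\lambda} and
\C{\lambda{\neq}} the type of the right-hand side decreases. In
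\C{\lambda{=}} we have $U \to V \succeq_\xT U \to V'$. By admissibility,
$V \succeq_\xT V'$ or $V \succeq_\xT U \to V' \succ_\xT V'$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:pointwise}]
Let $c \sqsupseteq y(u)$ be a bound, and choose a bound $d \sqsupseteq u$
with $c \sqsupseteq y(d)$. The step function which maps the elements
below $d$ to $c$ and all others to the top element is a bound of
$[D \to D']$ above $y$. Hence $c \sqsupseteq y_n(d) \sqsupseteq y_n(u)$
for almost all $n$, which is the first claim.

Put $p(u) = y(u) \sqcup \bigsqcup_n y_n(u)$ and suppose that
$c \sqsupseteq p(u)$. For each of the finitely many $n$ with
$c \not\sqsupseteq y_n(d)$, continuity of $y_n$ gives a bound
$d_n \sqsupseteq u$ with $c \sqsupseteq y_n(d_n)$. A bound
$d' \sqsupseteq u$ below $d$ and all these $d_n$ satisfies
$c \sqsupseteq p(d')$. So $p$ is continuous and therefore equal to $y^*$.
For binary joins take $y_n = y$ for all $n > 0$. \qed
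\end{proof}

\begin{proof}[of Lemma~\ref{lem:total}]
The set $T[S]$ is monotone in $S$ if $a$ occurs only positively in $T$,
and antitone if it occurs only negatively. The sets $E_a^\gamma$ thus
form an increasing chain, which is eventually constant.
\begin{enumerate}[(i)]
\item
Order and binary joins are pointwise at function types and componentwise
in $D_a$. Hence $T[S]$ is closed downwards and under binary joins if this
holds for the set assigned to the result type of $T$. Both properties are
preserved by unions of chains. By induction on $a$ and $\gamma$ they hold
for all $E_a^\gamma$, and then for all $E_T$. Monotonicity of the rank
follows, and constant functions with value $0$ are total.
\item
For $x = 0$ use (i). Otherwise consider an ordinal $\gamma$ with
$E_a^{<\gamma} = E_a$.
\item
Let $\gamma = \rk(x)$. Since $a$ occurs only negatively in $U_i$, we have
$u_i \in U_i[E_a] \subseteq U_i[E_a^{<\gamma}]$. From
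$x_T \in T[E_a^{<\gamma}]$ we get $x_T(\bar{u}) \in E_a^{<\gamma}$.
\item
By Lemma~\ref{lem:pointwise} it suffices to treat base types $a$. We use
induction on $a$ and then on $\rk(y)$. If $y = 0$ then almost all $y_n$
are $0$, because $0$ is a bound, and (i) applies. Let $y \neq 0$. Tuples
of bounds are bounds, and every label is a bound. So
$\lab(y_n) \leq \lab(y)$ for almost all $n$, and $((y_n)_T)$ settles below
$y_T$ for each $T \in P(a)$. In particular, $\lab(y^*)$ is finite. Let
$T = U_1 \to \dots \to U_p \to b$ and let $\bar{u}$ be total. By
Lemma~\ref{lem:pointwise}, the total elements $(y_n)_T(\bar{u})$ settle
below the total element $y_T(\bar{u})$, and the join of all of them is
$(y^*)_T(\bar{u})$. Either $a \gtrdot b$, or $b = a$ and
$\rk(y_T(\bar{u})) < \rk(y)$ by (iii). By the induction hypothesis,
$(y^*)_T(\bar{u})$ is total. Now (ii) shows that $y^*$ is total. \qed
\end{enumerate}
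\end{proof}

\begin{proof}[of Lemma~\ref{lem:hull}]
For a bound $d$ of $D_U$ let
$\psi^\circ(d) = \bigsqcup \{ \psi(y) \mid y \in E_U,\ y \sqsubseteq d \}$.
For $y \in D_U$ let $\hat{\psi}(y)$ be the meet of all $\psi^\circ(d)$
with $d \sqsupseteq y$. Then $\hat{\psi}$ is monotone, depends
monotonically on $\psi$, and lies above $\psi$ on $E_U$. The meet is
filtered, so a bound $c \sqsupseteq \hat{\psi}(y)$ lies above
$\psi^\circ(d) = \hat{\psi}(d)$ for some bound $d \sqsupseteq y$. Thus
$\hat{\psi}$ is continuous.

It remains to show that $\hat{\psi}(y)$ is total for $y \in E_U$. Since
the bounds above $y$ form a countable filtered set, it contains a
sequence $d_0 \sqsupseteq d_1 \sqsupseteq \cdots$ which gets below each of
its members. Let $c_0, c_1, \dots$ enumerate the bounds of $D_V$. If
$c_n \sqsupseteq \hat{\psi}(y)$, put $y_n = y$. Otherwise
$c_n \not\sqsupseteq \psi^\circ(d_n)$, and we choose a total
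$y_n \sqsubseteq d_n$ with $c_n \not\sqsupseteq \psi(y_n)$. The sequence
$(y_n)$ settles below $y$, so $y^*$ is total by
Lemma~\ref{lem:total}(iv). If $c_n \sqsupseteq \psi(y^*)$ then
$c_n \sqsupseteq \psi(y_n)$ by monotonicity, and hence
$c_n \sqsupseteq \hat{\psi}(y)$ by the choice of $y_n$. As $\psi(y^*)$ is
the meet of the bounds above it, we obtain
$\psi(y^*) \sqsupseteq \hat{\psi}(y)$. The left-hand side is total, so
Lemma~\ref{lem:total}(i) completes the proof. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:updown}]
Let $T \succ_\xT W$. We use induction on $T$. If $T$ is a base type, take
$\m{in}$ and $\m{out}$ from Theorem~\ref{thm:store}. For $T = U \to V$,
admissibility leaves two cases. If $V \succeq_\xT W$, with maps $\m{up}'$
and $\m{down}'$, let $\m{up}(u)$ be the constant function with value
$\m{up}'(u)$ and let $\m{down}(x) = \m{down}'(x(0))$. If $W = U \to V'$
and $V \succ_\xT V'$, apply the maps for $V$ and $V'$ pointwise. \qed
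\end{proof}

\begin{proof}[of Lemma~\ref{lem:defined}]
Consider pairs $(f,\bar{x})$ of a symbol and values for all of its
arguments. We say that $(g,\bar{y})$ is \emph{below} $(f,\bar{x})$ if
\begin{enumerate}[(a)]
\item $f \succ_\xF g$, or
\item $f \simeq_\xF g$ and the weights of $x_1,\dots,x_{\ar(f)}$ are
greater than the weights of $y_1,\dots,y_{\ar(g)}$ with respect to the
status of $f$, or
\item $f = g$ and there is a $k > \ar(f)$ with $|x_k| > |y_k|$ and
$x_i = y_i$ for all $i < k$.
\end{enumerate}
This relation is well-founded. Indeed, the signature is finite, so a
descending sequence has finitely many steps of kind (a). It has finitely
many of kind (b), as (c) preserves the weights compared in (b). Steps of
kind (c) decrease the tuple of norms lexicographically.

We claim that in a majorant for $f$, every call whose guard holds refers
only to pairs below $(f,\bar{x})$, whatever the values of the other
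variables and of the missing arguments are. For the calls introduced by
\C{\xF{\succ}} we have (a). Small symbols are first-order, so an
application is headed by a big symbol, and (a) also holds for \C{@\xFs}.
A coercion only calls small symbols, and it does so only if it belongs to
a comparison whose left-hand side is an abstraction. The arguments of a
small symbol have base type, so such a coercion only occurs if $f$ is
big, and again (a) holds. For \C{@{=}} we have (c).

For \C{\xF{=}} we have (b), provided that the value of $p_j$ has a
smaller weight than $x_i$ whenever $u_j$ is paired with $t_i$ as
decreasing. If $\tau(t_i) \neq \tau(u_j)$ then the type decreases. If
$p_j = \pred\,x_i$ we use the guard. Suppose $p_j = o\,x_i\,\bar{z}$ and
$\tau(t_i) = a$. The base types along the path from $t_i$ to $w$ decrease
weakly in $\gtrdot$, and $a$ occurs in $\tau(w)$, so they are all equal
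to $a$. The guard gives $x_i \neq 0$. By Theorem~\ref{thm:store}, the
first application of $\m{out}$ decreases the weight and the later ones do
not increase it, where the last one is applied to $\bar{z}$. This proves
the claim.

By induction on $\gamma$ we now define $f_\xA(\bar{x})$ for all pairs of
height $\gamma$ in this relation, and show that
$f_\xA(\bar{x}) \sqsupseteq f_\xA(\bar{y})$ whenever
$\bar{x} \sqsupseteq \bar{y}$ and both pairs have height at most
$\gamma$. Consider the environments in which $(f,\bar{x})$ has height at
most $\gamma$ and the other variables have arbitrary values. By induction
on its structure, every subprogram of a majorant for $f$ has a value in
the appropriate $M_T$, which is monotone in the environment. This is
clear for variables, primitives, application and abstraction. A call
whose guard holds only refers to pairs of smaller height, on which the
interpretation is defined and monotone. A guard which holds continues to
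hold in larger environments, and a guard which fails yields the least
element. So the right-hand side of \eqref{eq:def} is defined and
monotone.

Finally, $x_i \sst x_i'$ implies $x_i \sqsupseteq x_i'$ and
$|x_i| > |x_i'|$. When $x_i$ is replaced by $x_i'$, the join in
\eqref{eq:def} decreases weakly and the sum decreases strictly. Hence
$f_\xA$ is strict. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:subterm}]
Let $s \bsubt t$. Give each variable $z$ which is bound above $t$ the
value $L_{\tau(z)}$. This does not affect $\sem{t}$. All terms above $t$
are nonversatile and $t$ has base type, so $t$ is reached by passing from
abstractions to their bodies and from terms $f\,t_1 \cdots t_k$ to some
$t_i$. The first kind of step preserves the norm. The second does not
increase it, since $|f_\xA(\bar{x})| \geq |x_i|$. As $t$ has a basic
type, $|\sem{t}| = \sem{t}$.

If $s = f\,s_1 \cdots s_n$ has base type and $i \in \acc(f)$ then
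\eqref{eq:def} gives $|\sem{s}| > 0$ and
$\sem{s} \sqsupseteq \m{in}(\sem{s_i})$. Hence
$\m{out}(\sem{s}) \sqsupseteq \sem{s_i}$, and the claim for $\asubt$
follows by iteration. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:main}]
We use induction on the derivation, for all valuations at once. By
Lemma~\ref{lem:defined}, all programs denote monotone functions.

First let $s = f\,t_1 \cdots t_k$. We prove (i) by cases.
\begin{itemize}
\item
In case \C{\xF{\subt}} we have
$t_i \bsubteq t' \asubteq t'' \geq_\tau v$. By Lemma~\ref{lem:subterm},
the argument of $c$ in the majorant bounds $\sem{t''}$. We have
$c(\sem{t''}) \sqsupseteq \sem{v}$ by equality or by hypothesis (ii).
\item
In the cases \C{\xF{\succ}}, \C{@\xFs} and \C{\xF@} we use hypothesis (i)
and the monotonicity of $g_\xA$ and of application. Case
\C{\xFb\mathcal{V}} is trivial.
\item
In the cases \C{\xFb\lambda} and \C{@\lambda}, hypothesis (i) holds for
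every value of $z$, and the values $\sem{t_i}$ do not depend on $z$.
\item
In case \C{@{\subt}} and in the second alternative of \C{@{=}} we have
$t = f\,t_1 \cdots t_{k-1}$ and $u = t_k$. Hypothesis (i) applies to the
premises with left-hand side $t$ or $s$, and equality or hypothesis (ii)
to those with left-hand side $u$.
\item
In the first alternative of \C{@{=}}, hypothesis (ii) gives
$\sem{u} \sqsupset \sem{u'}$. By \eqref{eq:pred}, the guard holds and
$\pred(\sem{u}) \sqsupseteq \sem{u'}$.
\item
In case \C{\xF{=}} it suffices to show that the guard holds and that each
$p_j$ bounds $\sem{u_j}$. For $p_j = x_i$ this is trivial, and for
$p_j = e_j$ it is hypothesis (i). For $p_j = \pred\,x_i$, hypothesis (ii)
gives $\sem{t_i} \sqsupset \sem{u_j}$ and \eqref{eq:pred} applies. For
$p_j = o\,x_i\,\bar{z}$, Lemma~\ref{lem:subterm} gives $|\sem{t_i}| > 0$
and $o(\sem{t_i}) \sqsupseteq \sem{w}$, and
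$\sem{w\bar{z}} \sqsupseteq \sem{u_j}$ holds by equality or by hypothesis
(ii).
\end{itemize}
If the comparison is typed then its majorant occurs in \eqref{eq:def}.
Together with (i) we obtain $\sem{s} \sqsupset \m{up}(\sem{v})$. If
$\tau(s) = \tau(v)$, this is $\sem{s} \sqsupset \sem{v}$. Otherwise
$\m{down}(\sem{s}) \sqsupseteq \m{down}(\m{up}(\sem{v})) \sqsupseteq
\sem{v}$. This proves (ii).

Now let $s = \lambda z.t$, so that only (ii) has to be shown. The
comparison and its premises are typed by Lemma~\ref{lem:typed}.
\begin{itemize}
\item
In case \C{\lambda{\subt}\eta} the premise is a strict comparison, as $s$
is $\eta$-normal and $z$ is not free in $v$. In this case and in case
\C{\lambda{=}}, the two sides of the premise have the values
$\sem{s}(\sem{z})$ and $\sem{v}(\sem{z})$, and they have the same type if
and only if $s$ and $v$ do. The claim is hypothesis (ii) for all values
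of $z$.
\item
In case \C{\lambda{\subt}} we have
$\tau(s) \succ_\xT \tau(t) \succeq_\xT \tau(v)$, so the types differ. As
$z$ is not free in $v$, we may give it the value $0$ and obtain
$c(\sem{s}(0)) \sqsupseteq \sem{v}$ from the premise.
\item
In case \C{\lambda{\neq}} the types differ in their first argument. By
hypothesis (ii), $c(\sem{s})$ bounds the body of the right-hand side for
every value of $y$.
\item
In case \C{\lambda\xFs} the types differ because $g$ is first-order.
Hypothesis (ii) gives $c_j(\sem{s}) \sqsupseteq \sem{u_j}$ for all $j$,
and $g_\xA$ is monotone. \qed
\end{itemize}
\end{proof}

\end{document}
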